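# SHARP MIXING THRESHOLDS FOR TESTS AND CONFIDENCE BALLS IN DENSITY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $Z_i=X_i+\varepsilon_i$, where $X$ and $\varepsilon$ are independent stationary sequences, β-mixing at rates $k^{-a}$ and $k^{-b}$. We ask how precisely the density $g$ of $X_1$ can be tested, and how small an honest $\mathbb L_2$ confidence ball for $g$ can be. We consider Sobolev smoothness $s>1/2$ and a class of ordinary smooth errors of order $\gamma>1$ which contains the Laplace law. Our upper and lower bounds match on an explicit set of exponents, the lower bounds for tests being proved at smooth null densities. This set contains all pairs with $\max(a,b)\ge1$, and all pairs with $a=b>1/2$, $a\ne2/3$. A term caused by the interaction of the two sequences appears when $\max(a,b)+\min(a,b)/2<1$. For $a,b\ge2$ and large $n$, the optimal rates are reached without knowing the mixing coefficients. Without noise, the testing rate of independent data holds over a β-mixing class if and only if $\sum k\beta_k<\infty$. For $1<a<2$, the adaptation range $[s,2s]$ of confidence balls then shrinks to $[s,as]$.

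**Résumé**

Nous étudions les tests d'adéquation et les boules de confiance adaptatives en déconvolution, lorsque le signal et le bruit sont β-mélangeants. Pour une régularité de Sobolev $s>1/2$ et une classe de bruits contenant la loi de Laplace, nous obtenons les vitesses optimales sur un ensemble explicite d'exposants de mélange. En l'absence de bruit, la vitesse de test du cas indépendant est conservée si et seulement si $\sum k\beta_k<\infty$.

**Keywords and Phrases.** Absolute regularity. Density deconvolution. Goodness-of-fit. Honest confidence balls. Minimax lower bounds. Penalized contrast.

## 1. Introduction

We are interested in the marginal density $g$ of a stationary sequence $(X_i)$ which is observed through $Z_i=X_i+\varepsilon_i$, $i=1,\dots,n$. The errors form a stationary sequence, independent of $(X_i)$, with known marginal density $f$. Both sequences are absolutely regular. Their joint laws are unknown and need not have densities.

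The estimation of $g$ has a long history: see Fan (1991) for independent variables and Masry (1991) for mixing variables. Comte and Taupin (2003) prove that a penalized contrast estimator adapts to the smoothness of $g$ when both sequences are β-mixing with a polynomial exponent larger than 4. Their penalty contains the unknown series $\sum\beta_k$ and $\sum(1+k)\beta_k$. Comte, Dedecker and Taupin (2008) remove the mixing coefficients from the penalty when the errors are independent. Lerasle (2011) gives data-driven penalties for directly observed mixing data. Deb and Mukherjee (2024) show that, in several problems, the rates of independent data survive non-summable mixing.

An adaptive estimator does not reveal its own accuracy. For this one needs a confidence ball, and the size of such a ball is governed by a testing problem. For independent data the minimax separation rate is $n^{-2s/(4s+4\gamma+1)}$: see Ingster (1987) for direct observations ($\gamma=0$) and Butucea (2007) for deconvolution. With direct observations, a ball which is honest over smoothness $s$ can adapt exactly to the smoothness indices in $[s,2s]$ (Robins and van der Vaart (2006), Bull and Nickl (2013)). For dependent data, Fan and Ullah (1999) and Neumann and Paparoditis (2000) study the null distribution of $\mathbb L_2$ statistics. To our knowledge, the minimax rates of these two problems over mixing classes were not known, even without noise.

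The purpose of this paper is to find them. Let $a$ and $b$ be the mixing exponents of the signal and of the errors, and write $\bar a=a\vee b$, $\underline a=a\wedge b$. For $s>1/2$, for errors of order $\gamma>1$ satisfying **A3**–**A4**, and under Conditions **C1**–**C2** below, the separation rate at smooth null densities is $\rho_n=n^{-s/\kappa}$, where

$$
\kappa=\max\Big\{2s+2\gamma+\omega,\ \big(s+\tfrac12\big)\big(1+\tfrac1a\big),\ (s\vee\gamma)\big(1+\tfrac1b\big)\Big\},\qquad \omega=\max\Big\{\frac12,\frac{1-\bar a}{\underline a}\Big\}. \tag{1}
$$

The optimal radius of an honest ball at smoothness $t\ge s$ is $n^{-t/(2t+2\gamma+1)}+\rho_n$.

It follows that dependence can leave the rate of estimation unchanged and still slow down tests and confidence balls by a power of $n$. Without noise this happens for $1<a<2$, and the exact frontier is the convergence of $\sum k\beta_k$, the second series in the penalty of Comte and Taupin. With noise, the term $\omega$ exceeds $1/2$ only when both sequences mix slowly.

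The proofs rest on two points. The first is a Hilbert–Schmidt bound for the part of the estimator which is bilinear in the two sequences. It builds on the covariance inequality of Delyon and Viennet (see Viennet (1997)). The second is a construction in which the information on $g$ is carried only by the rare periods where the signal and the errors are simultaneously in an exceptional state.

Section 2 presents the model and the procedures. Section 3 states the results and the cases left open. Section 4 contains the proofs, and Section 5 three lemmas.

## 2. Description of the problem

### 2.1. Model and Assumptions

We write $v^*(\xi)=\int e^{i\xi x}v(x)dx$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L_2(\mathbb R)$. For $k\ge1$, $\beta_k(X)$ is the total variation distance between the joint law of $((X_i)_{i\le0},(X_i)_{i\ge k})$ and the product of its two marginals. We set $\beta_0=1$.

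**A1** The sequences $(X_i)_{i\in\mathbb Z}$ and $(\varepsilon_i)_{i\in\mathbb Z}$ are strictly stationary and independent of each other, with marginal densities $g$ and $f$.

**A2** For some $M,a,b>0$ and all $k\ge1$, $\beta_k(X)\le Mk^{-a}$ and $\beta_k(\varepsilon)\le Mk^{-b}$.

**A3** The density $f$ is bounded, and $|f^*(\xi)|\ge A_0(1+\xi^2)^{-\gamma/2}$ for some $A_0>0$ and $\gamma>1$.

The next assumption is used for the lower bounds only.

**A4** The density $f$ is continuous, has bounded variation, and $f(0)>0$. For each $j\ge0$, $|(f^*)^{(j)}(\xi)|\le C_j|\xi|^{-\gamma-j}$ when $|\xi|\ge1$.

Both **A3** and **A4** hold for $f^*(\xi)=(1+\xi^2)^{-\gamma/2}$ with any $\gamma>1$. The Laplace law corresponds to $\gamma=2$.

Throughout, $s>1/2$, $L>0$ and $\alpha\in(0,1/4]$ are fixed. Put
$$\|v\|_{(s)}^2=\frac1{2\pi}\int|v^*(\xi)|^2(1+\xi^2)^sd\xi .$$
Let $\mathcal P_s$ be the set of laws satisfying **A1**–**A2**, with the given $f,M,a,b$, for which $\|g\|_{(s)}\le L$. These densities $g$ are uniformly bounded, and $\mathcal P_t\subset\mathcal P_s$ for $t\ge s$.

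A density $g_0$ is called *regular* if it is infinitely differentiable, all its derivatives are integrable, and $\|g_0\|_{(s)}<L$. A Gaussian density with large variance is regular.

### 2.2. The projection spaces and the procedures

As in Comte and Taupin (2003), let $D_m=2^m$, $m\ge0$, and let $S_m$ be the space of real square integrable functions whose Fourier transform vanishes outside $[-\pi D_m,\pi D_m]$. Let $\Pi_m$ be the orthogonal projection on $S_m$, and $g_m=\Pi_mg$. A set $J$ of $N$ indices gives the estimator $\hat g_m$ defined by
$$
\hat g_m^*(\xi)=\mathbb 1_{|\xi|\le\pi D_m}\ \frac1N\sum_{j\in J}\frac{e^{i\xi Z_j}}{f^*(\xi)} .
$$

Let $m_n$ be the largest $m$ such that $D_m\le n^{1/\kappa}$. Then $\|g-g_{m_n}\|\le L\rho_n$ on $\mathcal P_s$. Take three blocks of $\lfloor n/5\rfloor$ consecutive indices, separated by gaps of the same length, and denote the corresponding estimators by $\hat g_m^{(1)},\hat g_m^{(2)},\hat g_m^{(3)}$. The test of $g=g_0$ rejects when
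$$
\big\langle\hat g^{(1)}_{m_n}-\Pi_{m_n}g_0,\ \hat g^{(2)}_{m_n}-\Pi_{m_n}g_0\big\rangle>K\rho_n^2 . \tag{2}
$$

For the confidence ball, set
$$
\mathrm{pen}(m)=\frac{D_m^{2\gamma+1}}n,\qquad \hat B_m=\langle\hat g^{(1)}_{m_n},\hat g^{(2)}_{m_n}\rangle-\langle\hat g^{(1)}_{m},\hat g^{(2)}_{m}\rangle,
$$
and let $\hat m$ minimize $\hat B_m+\mathrm{pen}(m)$ over $0\le m\le m_n$. The centre and the radius are given by
$$
\tilde g=\hat g^{(3)}_{\hat m},\qquad \hat R^2=K\big[(\hat B_{\hat m})_++\mathrm{pen}(\hat m)+\rho_n^2\big]. \tag{3}
$$
The principle of estimating the loss on a separate part of the sample is that of Robins and van der Vaart (2006).

### 2.3. The aim of the study

The *separation radius* $r_n(g_0)$ is the infimum of the numbers $r$ for which some test has the following two properties on $\mathcal P_s$:

- it rejects with probability at most $\alpha$ whenever $g=g_0$;
- it rejects with probability at least $1-\alpha$ whenever $\|g-g_0\|\ge r$.

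A random ball is *honest* if it contains $g$ with probability at least $1-\alpha$ under every law of $\mathcal P_s$. We look for the order of $r_n(g_0)$, and for the smallest radius that an honest ball can have on $\mathcal P_t$, $t\ge s$.

The three terms in (1) have the following origin. Put $x_j(\xi)=e^{i\xi X_j}-g^*(\xi)$ and $e_j(\xi)=e^{i\xi\varepsilon_j}-f^*(\xi)$. Then $\hat g_m=g_m+A_m+W_m$, where, on $[-\pi D_m,\pi D_m]$,
$$
A_m^*=\frac1N\sum_{j\in J}x_j+\frac1N\sum_{j\in J}\frac{g^*e_j}{f^*},\qquad W_m^*=\frac1N\sum_{j\in J}\frac{x_je_j}{f^*}. \tag{4}
$$
Each of the two sums in $A_m$ involves a single sequence. They give the last two terms in $\kappa$. The first term comes from $W_m$. The estimation risk involves the trace of the covariance operator of $W_m$, whereas the fluctuations of (2) involve its Hilbert–Schmidt norm. Dependence can increase the order of this norm without changing the order of the trace.

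## 3. The results

### 3.1. Tests and confidence balls

The upper bounds and the lower bounds use respectively the following conditions.

**C1** $a+b>1$ and $\bar a+\underline a/2\ne1$.

**C2** Either $\bar a+\underline a/2\ge1$, or $1/\gamma<a/b<s+1/2$.

Both hold if $\bar a\ge1$, however small the other exponent is. Both also hold if $a=b>1/2$ and $a\ne2/3$.

**Theorem 3.1.** *Assume **A1**–**A3**, and let $\rho_n=n^{-s/\kappa}$ with $\kappa$ given by (1).*

1) *Under **C1**, there are $K,C,n_0$ such that, for $n\ge n_0$ and every density $g_0$ with $\|g_0\|_{(s)}\le L$, the test (2) has both error probabilities at most $\alpha$ at separation $C\rho_n$. Hence $r_n(g_0)\le C\rho_n$.*

2) *Under **A4** and **C2**, for every regular $g_0$ there is $c>0$ such that $r_n(g_0)\ge c\rho_n$ for large $n$.*

**Theorem 3.2.** *Assume **A1**–**A3**.*

1) *Under **C1**, there are $K,C,n_0$ such that, for $n\ge n_0$, the ball (3) is honest and, under every law of $\mathcal P_s$, with probability at least $1-\alpha$,*
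$$
\hat R^2\le C\Big\{\min_{0\le m\le m_n}\big[\|g-g_m\|^2+\mathrm{pen}(m)\big]+\rho_n^2\Big\}. \tag{5}
$$
*On $\mathcal P_t$, the right-hand side is at most a constant times $(n^{-t/(2t+2\gamma+1)}+\rho_n)^2$, simultaneously for all $t\ge s$.*

2) *Under **A4** and **C2**, for every $t\ge s$ there is $c>0$ such that, for large $n$, the radius $R$ of any honest ball satisfies*
$$
\sup_{\mathbb P\in\mathcal P_t}\mathbb P\Big(R\ge c\,\big(n^{-t/(2t+2\gamma+1)}+\rho_n\big)\Big)\ge\frac13 .
$$

**Remark 3.1.** Assume **A1**–**A4**, and let $\kappa_1=2s+2\gamma+1/2$ be the exponent of independent data.

If $b\ge1$, the rate $n^{-s/\kappa_1}$ holds if and only if $a\ge(2s+1)/(2s+4\gamma)$.

If $a=b\ne2/3$, put $\nu=(s+1/2)\vee\gamma$. The rate $n^{-s/\kappa_1}$ then holds if and only if $a>2/3$ and $a\ge\nu/(\kappa_1-\nu)$.

All these thresholds are smaller than 1, so that summable coefficients are not needed.

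### 3.2. Unknown mixing coefficients

The constant $K$ depends on the bound in **A2**. This is the difficulty raised for penalties in Remark 3.3 of Comte and Taupin (2003). When $a,b\ge2$ we have $\kappa=\kappa_1$, and the difficulty can be avoided without estimating any mixing coefficient. We use the extreme values of a few nearly independent copies of the statistic, an idea borrowed from Kuchibhotla, Balakrishnan and Wasserman (2024).

Fix an integer $H$ with $(3/4)^H<\alpha$. Take $2H+3$ blocks of length $\lfloor n/(4H+6)\rfloor$, separated by gaps of the same length, and compute $\tilde g$ from the first three. Cut each of the other blocks into sub-blocks of length $q_n=\lceil n^{1/3}\ln n\rceil$, and keep every second sub-block. Let $\check g_1,\dots,\check g_{2H}$ be the resulting estimators on $S_{m_n}$, and put
$$
T_r(v)=\langle\check g_{2r-1}-v,\ \check g_{2r}-v\rangle,\qquad 1\le r\le H .
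$$

**Theorem 3.3.** *Assume **A1**–**A3** with $a,b\ge2$. Consider the test which rejects when $\min_rT_r(\Pi_{m_n}g_0)>\rho_n^2$, and the ball with centre $\tilde g$ and squared radius*
$$2\max_rT_r(\tilde g)_++(L^2+2)\rho_n^2 .$$
*These procedures do not depend on $M,a,b$. They satisfy the conclusions of part 1) of Theorems 3.1 and 3.2, with $C$ and $n_0$ depending on $M$.*

**Remark 3.2.** A prior lower bound on the exponents cannot be dispensed with. Construction 2 in Section 4.3 shows that any ball which is honest for the exponent $a$ has radius at least $cn^{-sa/((s+1/2)(1+a))}$ with probability at least $1/3$, even when the data are independent and $g$ is regular.

### 3.3. The case without noise

Here $Z_i=X_i$, $f^*=1$ and $\gamma=0$. Assumptions **A3** and **A4** are dropped.

**Theorem 3.4.** 1) *Let $\beta_k(X)\le Mk^{-a}$ with $a>0$, $a\notin\{1,2\}$. All the conclusions of Theorems 3.1 and 3.2 hold, without **C1** and **C2**, for*
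$$
\omega=\max\{1/2,1/a\},\qquad\kappa=\max\{2s+\omega,\ (s+1/2)(1+1/a)\}.
$$

2) *Replace **A2** by $\beta_k(X)\le\bar\beta_k$, where $(\bar\beta_k)_{k\ge1}$ is any nonincreasing sequence in $[0,1]$ tending to 0. Let $g_0$ be regular. If $\sum k\bar\beta_k<\infty$, then $r_n(g_0)\asymp n^{-2s/(4s+1)}$. Otherwise $n^{2s/(4s+1)}r_n(g_0)\to\infty$.*

Whenever our bounds match, an honest ball can have a radius of order $n^{-t/(2t+2\gamma+1)}$ on $\mathcal P_t$ exactly for $s\le t\le s(2\gamma+1)/(\kappa-2s)$. Table 1 gives two examples.

| Model | Exponent | $\kappa$ | Range of $t$ |
|---|---|---|---|
| No noise | $a>2$ | $2s+1/2$ | $[s,2s]$ |
| | $1<a<2$ | $2s+1/a$ | $[s,as]$ |
| | $0<a<1$ | $(s+1/2)(1+1/a)$ | empty |
| Laplace errors, $s=3/2$, $a=b$ | $a>2/3$ | $15/2$ | $[3/2,\,5/3]$ |
| | $1/2<a<2/3$ | $6+1/a$ | $[3/2,\,15a/(6a+2)]$ |

Table 1. Separation rates $n^{-s/\kappa}$ and ranges of adaptation.

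In the second and fifth lines, Lemmas 5.1 and 5.2 still give $\mathbb E\|\hat g_m-g\|\le Cn^{-s/(2s+2\gamma+1)}$ for $D_m\asymp n^{1/(2s+2\gamma+1)}$. In these cases the estimator keeps the rate of independent data, while no test does.

**Remark 3.3.** Some cases are not completely settled.

- On the line $\bar a+\underline a/2=1$, and for $a\in\{1,2\}$ without noise, the inclusion of the classes and the continuity of $\kappa$ give the rate up to a factor $n^{o(1)}$ only.
- For $a+b\le1$ we prove lower bounds only.
- If **C2** fails and the first term in (1) is strictly the largest, our bounds do not match.
- Super smooth errors are not considered.

## 4. Proofs

In the upper bounds, constants depend only on $s,L,M,a,b,f,\alpha$, and the symbol $O_P$ is uniform over $\mathcal P_s$.

We use Berbee's (1979) Lemma in the following form. Blocks of a stationary sequence which are separated by gaps of length at least $k$ can be coupled with independent blocks having the same laws, each block being changed with probability at most $\beta_k$. The coefficients of the pair $(X,\varepsilon)$ are at most $\beta_k(X)+\beta_k(\varepsilon)$. We may therefore treat the three blocks of Section 2.2 as independent, at the cost of an error $o(1)$ in all probabilities.

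### 4.1. Proof of Theorems 3.1 and 3.2: the upper bounds

**Step 1: the terms in (4).** Let $N\asymp n$, let $\Sigma_m$ be the covariance operator of $W_m$, and put $\tau_m^2=D_m^{2\gamma+\omega}/n$. We claim that
$$
\mathbb E\|A_{m_n}\|\le C\rho_n,\qquad\mathbb E\|W_m\|^2\le C\,\mathrm{pen}(m),\qquad\|\Sigma_m\|_{HS}\le C\tau_m^2 . \tag{6}
$$

Write $D=D_{m_n}$. The summands of the two parts of $A_{m_n}$ are centered, with norms at most $2\sqrt D$ and $CD^{(\gamma-s)_+}$. Lemma 5.1 gives
$$
\mathbb E\|A_{m_n}\|\le C\sqrt D\,\delta_n(a)+CD^{(\gamma-s)_+}\delta_n(b).
$$
If $a<1$, the first term is at most $C\rho_n$ because $a/(1+a)\ge(s+1/2)/\kappa$. If $a\ge1$, the same holds because $\kappa>2s+1$. For the second term, use $b/(1+b)\ge(s\vee\gamma)/\kappa$ if $b<1$, and $\kappa>2(s\vee\gamma)$ if $b\ge1$.

The second bound in (6) follows from Lemma 5.2, since $a+b>1$. The same lemma, together with $\sum_{l\ge k}l^{-a-b}\le Ck^{1-a-b}$, yields
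$$
\|\Sigma_m\|_{HS}^2\le C\,\frac{D_m^{4\gamma+1}}{n^2}\sum_{k\ge1}k^{1-\bar a-\underline a}\min\{k^{-\bar a},\,D_mk^{-\bar a-\underline a}\}. \tag{7}
$$
If $2\bar a+\underline a>2$, the series is bounded and $\omega=1/2$. If $2\bar a+\underline a<2$, split the series at $k=D_m^{1/\underline a}$. Both parts are at most $CD_m^{(2-2\bar a-\underline a)/\underline a}=CD_m^{2\omega-1}$. This proves (6).

The sequence $\tau_m$ is geometric and $\tau_{m_n}\le\rho_n$, so that $\sum_{m\le m_n}\tau_m\le C\rho_n$.

**Step 2: the quadratic statistics.** Fix $v\in S_{m_n}$. Put $\theta=g_{m_n}-v$ and $\Pi_{-1}=0$. We show that, simultaneously for $-1\le m\le m_n$,
$$
\Big|\big\langle(I-\Pi_m)(\hat g^{(1)}_{m_n}-v),\ \hat g^{(2)}_{m_n}-v\big\rangle-\|(I-\Pi_m)\theta\|^2\Big|\le\frac12\|(I-\Pi_m)\theta\|^2+E, \tag{8}
$$
where $E\ge0$ does not depend on $m$, and $E=O_P(\rho_n^2)$ uniformly in $v$.

Let $\Delta_j=\Pi_j-\Pi_{j-1}$ and $V_i=\hat g^{(i)}_{m_n}-g_{m_n}=A^{(i)}+W^{(i)}$. Let $y_j$ be a unit vector in the range of $\Delta_j$ such that $\Delta_j\theta=\|\Delta_j\theta\|y_j$. The difference on the left of (8) equals
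$$\sum_{m<j\le m_n}\big[\|\Delta_j\theta\|\langle y_j,V_1+V_2\rangle+\langle\Delta_jV_1,\Delta_jV_2\rangle\big].$$
Hence (8) holds with
$$
E=\sum_{j=0}^{m_n}\Big[\frac12\langle y_j,V_1+V_2\rangle^2+|\langle\Delta_jV_1,\Delta_jV_2\rangle|\Big].
$$
For the terms which involve $A$ alone, we have
$$\sum_j\langle y_j,A^{(i)}\rangle^2\le\|A^{(i)}\|^2,\qquad\sum_j|\langle\Delta_jA^{(1)},\Delta_jA^{(2)}\rangle|\le\|A^{(1)}\|\|A^{(2)}\|.$$
For the other terms, $\Delta_jW^{(i)}$ is centered with covariance $\Delta_j\Sigma_j\Delta_j$. By (6) and the independence of the blocks,
$$
\mathbb E\langle y_j,W^{(i)}\rangle^2\le C\tau_j^2,\qquad\mathbb E|\langle\Delta_jW^{(1)},\Delta_jW^{(2)}\rangle|\le C\tau_j^2,\qquad\mathbb E|\langle\Delta_jA^{(1)},\Delta_jW^{(2)}\rangle|\le C\rho_n\tau_j ,
$$
and likewise with the two blocks exchanged. Summing over $j$ and applying Markov's inequality gives $E=O_P(\rho_n^2)$.

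**Step 3: the test.** Take $m=-1$ and $v=\Pi_{m_n}g_0$ in (8). If $g=g_0$, the statistic in (2) is at most $E$, so the level is at most $\alpha$ for large $K$. In general $\|\theta\|^2\ge\|g-g_0\|^2-4L^2\rho_n^2$, and the statistic is at least $\|\theta\|^2/2-E$. This gives the power at separation $C\rho_n$.

**Step 4: the ball.** Put $b_m=\|g_{m_n}-g_m\|^2$. With $v=0$, (8) reads $b_m/2-E\le\hat B_m\le3b_m/2+E$. The third block is independent of $\hat m$, and $\|A_m\|\le\|A_{m_n}\|$. Therefore (6) gives
$$
\begin{aligned}
\|\tilde g-g\|^2&=\|g-g_{m_n}\|^2+b_{\hat m}+\|\tilde g-g_{\hat m}\|^2\\
&\le L^2\rho_n^2+2(\hat B_{\hat m})_++2E+O_P(1)\big[\mathrm{pen}(\hat m)+\rho_n^2\big].
\end{aligned} \tag{9}
$$
The ball is thus honest for large $K$. Since $\hat B_{\hat m}\ge-E$, the definition of $\hat m$ implies
$$
(\hat B_{\hat m})_++\mathrm{pen}(\hat m)\le\min_{m\le m_n}\big[\tfrac32b_m+\mathrm{pen}(m)\big]+2E, \tag{10}
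$$
which proves (5). On $\mathcal P_t$, take the largest $m\le m_n$ such that $D_m\le n^{1/(2t+2\gamma+1)}$. Then $\mathrm{pen}(m)\le n^{-2t/(2t+2\gamma+1)}$ and $\|g-g_m\|\le L(n^{-t/(2t+2\gamma+1)}\vee\rho_n)$. ∎

### 4.2. Proof of Theorem 3.3

Since $nq_n^{-3}\to0$, we may treat the first three blocks and all the retained sub-blocks as independent. For exponents larger than 1, Lemmas 5.1 and 5.2 apply to arbitrary sets of indices. Hence (8) holds for each $T_r(v)$. This gives the power of the test. Applied conditionally on $\tilde g$, and combined with (9) and (10), it also gives the bound (5) for the radius. It remains to check the coverage and the level.

Let $S$ be a sum of independent centered variables bounded by $B$, and let $\lambda>0$. Then
$$
\mathbb P(S\ge-\lambda B)\ge1/2-1/\lambda . \tag{11}
$$
Indeed, this follows from the Berry–Esseen inequality if $\mathrm{Var}(S)\ge\lambda^2B^2$, and from Cantelli's inequality otherwise.

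Write $D=D_{m_n}$ and $V_i=\check g_i-g_{m_n}$. Each $V_i$ is a sum of independent centered terms of norm at most $B=Cq_nD^{\gamma+1/2}/n$. By Lemma 5.1 applied to $Z$, $\mathbb E\|V_i\|^2\le CD^{2\gamma+1}/n$. Take $\lambda=\ln n$. Since $\kappa>7/2$, we have $\lambda q_n\sqrt{D/n}\to0$. Since moreover $D^{2\gamma+1/2}/n\le\rho_n^2$, it follows that
$$
2\lambda^2B^2+\lambda B\|V_i\|\le\rho_n^2\quad\text{with probability }1-o(1). \tag{12}
$$

Condition on $\tilde g$ and put $\theta=g_{m_n}-\tilde g$. Then
$$T_1(\tilde g)=\|\theta\|^2+\langle\theta,V_1\rangle+\langle\theta+V_1,V_2\rangle .$$
Apply (11) to the second term, and then to the third term conditionally on $V_1$. With probability at least $1/4-o(1)$,
$$
T_1(\tilde g)\ge\|\theta\|^2-\lambda B\big(2\|\theta\|+\|V_1\|\big)\ge\|\theta\|^2/2-\rho_n^2 ,
$$
where the last step uses (12). The $H$ statistics are conditionally independent. With probability at least $1-(3/4)^H-o(1)$, we thus have $\|\theta\|^2\le2\max_rT_r(\tilde g)+2\rho_n^2$, and the ball then contains $g$.

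If $g=g_0$, then $T_1(\Pi_{m_n}g_0)=\langle V_1,V_2\rangle$. By (11) and (12), this is at most $\rho_n^2$ with probability at least $1/2-o(1)$. The level of the test is therefore at most $2^{-H}+o(1)$. ∎

### 4.3. Proof of Theorems 3.1 and 3.2: the lower bounds

Let $g_0$ be regular. We call $\kappa'>0$ an *obstruction* if, for some $c>0$ and all large $n$, the class $\mathcal P_s$ contains:

- a law $\mathbb P_0$ with $g=g_0$;
- finitely many laws with $\|g-g_0\|\ge cn^{-s/\kappa'}$, whose average is within $1/8$ of $\mathbb P_0$ in total variation on $(Z_1,\dots,Z_n)$.

An obstruction gives $r_n(g_0)\ge cn^{-s/\kappa'}$, because $2\alpha<7/8$. Moreover, under $\mathbb P_0$, an honest ball contains both $g_0$ and one of the alternative densities with probability at least $1-2\alpha-1/8>1/3$. Its radius is then at least $cn^{-s/\kappa'}/2$. For Theorem 3.2 we take a Gaussian $g_0$ with $\|g_0\|_{(t)}<L$, so that $\mathbb P_0\in\mathcal P_t$.

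Put $s_1=s+1/2$. We prove that the numbers
$$
\kappa_1=2s+2\gamma+\tfrac12,\quad\kappa_2=s_1\big(1+\tfrac1a\big),\quad\kappa_3=s\big(1+\tfrac1b\big),\quad\kappa_4=\gamma\big(1+\tfrac1b\big),\quad\kappa_5=2s+2\gamma+\tfrac{1-\bar a}{\underline a}
$$
are obstructions, the last one when $\kappa_5>\kappa_1$ and $1/\gamma<a/b<s_1$. Under **C2** it follows that $\kappa$ is an obstruction.

In Construction $i$ we set $D=(n/\eta)^{1/\kappa_i}$. The small constants $c_1,c_2$ are chosen first. The constants $C$ do not depend on $\eta$, which is chosen last.

**Auxiliary functions.** After translating $g_0$, we can find $I=[-x_0,x_0]$ on which $g_0$ and $f$ are bounded away from 0. The same then holds for $h_0=g_0*f$. Write $v_D(x)=Dv(Dx)$ and fix an integer $Q>\kappa+2$. We use three functions.

- $\Phi$ is a density such that $\Phi(x)\asymp(1+|x|)^{-Q}$ and $\Phi^*$ is supported in $[-1,1]$. It is obtained by convolving a multiple of $(1+|x|)^{-Q}$ with a Schwartz density whose transform is supported in $[-1,1]$.
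- $\psi$ is a small multiple of the Meyer wavelet (Meyer (1990)), such that $|\psi|\le\Phi$. It is a Schwartz function with orthogonal integer translates, and $\psi^*$ is supported in $\{2\le|\xi|\le9\}$.
- $\Lambda$ is a real Schwartz function such that $\Lambda^*=1$ on $\{2\le|\xi|\le9\}$ and $\Lambda^*$ is supported in $\{1<|\xi|<10\}$.

By **A4** and $Q$ integrations by parts in the inversion formula, $|\Lambda_D*f|$ and $|\psi_D*f|$ are at most $\phi\,\Phi_D$, where $\phi=C_*D^{-\gamma}$ for a constant $C_*$. Put $\chi=\phi^{-1}\Lambda_D*f$. Then $\Phi_D\pm\psi_D$ and $\Phi_D\pm\chi$ are probability densities.

Write $v\approx v'$ when $\|v-v'\|_1=O(D^{1-Q})$. We have
$$
\Phi_D*\psi_D=\Phi_D*\chi=0,\qquad f*\psi_D=\phi\,\chi*\psi_D,\qquad g_0*\chi\approx0. \tag{13}
$$
The equalities are read on the Fourier transforms. For the last relation, note that for every $r$, $\Lambda$ is the $r$-th derivative of a Schwartz function. Hence $\|\Lambda_D*g_0\|_1\le C_rD^{-r}\|g_0^{(r)}\|_1$.

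Finally, let $w$ be smooth, nonnegative, supported in $I$, and equal to 1 on $[-x_0/2,x_0/2]$. For $0\le j<d=\lfloor x_0D/4\rfloor$, put
$$\psi_{D,j}(x)=D\psi(Dx-j),\qquad u_j=w\psi_{D,j}-\frac{\int w\psi_{D,j}}{\int w}\,w .$$
The function $u_j$ is supported in $I$ and has integral 0. Uniformly in $j$, the difference $u_j-\psi_{D,j}$ is $O(D^{-r})$ for every $r$, in $\mathbb L_1$ and in every Sobolev norm. With $\mu=c_1D^{-s_1}$, the function $g_1=g_0+\mu u_0$ is therefore a density for large $n$. It satisfies $\|g_1\|_{(s)}\le L$ and $\|g_1-g_0\|\asymp D^{-s}$.

**Construction 1: independent variables.** This is Ingster's argument. For $\theta\in\{-1,1\}^d$, let $g_\theta=g_0+\lambda\sum_j\theta_ju_j$ with $\lambda=c_1D^{-s-1}$. For large $n$ these are densities, with $\|g_\theta\|_{(s)}\le L$ and $\|g_\theta-g_0\|\asymp D^{-s}$.

Consider the matrix $\Gamma_{jl}=\int(f*u_j)(f*u_l)/h_0$. The integrals over $I$ contribute at most $CD^{1-2\gamma}$ to its operator norm, by Parseval's formula and the orthogonality of the $\psi_{D,j}$. Outside $I$, we use $|f*u_j|\le CDh_0$, which follows from $|u_j|\le CDg_0$, and $\int_{I^c}|f*u_j|\le CD^{1-Q}$. These integrals contribute at most $CD^{3-Q}$. Hence $\|\Gamma\|\le CD^{1-2\gamma}$.

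Let $\theta,\theta'$ be independent and uniform. The second moment of the averaged likelihood ratio is
$$
\mathbb E(1+\lambda^2\theta^\top\Gamma\theta')^n\le\exp\big(n^2\lambda^4\|\Gamma\|^2d/2\big)\le e^{C\eta^2}.
$$
Thus $\kappa_1$ is an obstruction.

The same family gives the other term in part 2) of Theorem 3.2. Take instead $D=n^{1/(2t+2\gamma+1)}$ and $\lambda=c_1D^{-t-1}$. Then $\|g_\theta\|_{(t)}\le L$, and the Kullback divergences from $\mathbb P_0$ are at most $n\lambda^2\|\Gamma\|d\le Cc_1^2d$. By the Varshamov–Gilbert bound, there are at least $2^{d/8}$ sign vectors at mutual Hamming distance at least $d/8$. Fano's inequality (see Tsybakov (2009), Chapter 2) shows that, for one of them, the centre of the ball is at distance at least $cD^{-t}$ from $g_\theta$ with probability at least $3/4$. By honesty, $R\ge cD^{-t}$ with probability at least $1/2$.

**Bursts.** The remaining constructions use the $(k,p)$-bursts of Lemma 5.3. These are random time intervals of length $k$, which cover a given time with probability $p$. Given the bursts and their marks, the variables are drawn independently, with one density outside the bursts and another, depending on the mark, inside. The resulting sequence satisfies $\beta_l\le Ml^{-a}$ for all $l\ge1$ as soon as $30p\le M(5k)^{-a}$, and likewise with $b$.

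Rare long excursions are a classical source of counterexamples under mixing (see Doukhan, Massart and Rio (1994)). In Constructions 2 to 4 they act like the contamination of robust statistics.

**Construction 2: unseen bursts of the signal.** The errors are independent. Under $\mathbb P_0$, the $X_i$ are independent with density $g_0$. Under the alternative, $X$ has $(k,p)$-bursts with $p=c_1D^{-s_1}$ and $k=\lceil D^{s_1/a}\rceil$. Its density is $\Phi_D$ inside the bursts and $g_0$ outside.

The marginal $(1-p)g_0+p\Phi_D$ has Sobolev norm at most $L$, and its distance from $g_0$ is of order $D^{-s}$. A burst meets $\{1,\dots,n\}$ with probability at most $(n+k)p/k\le C\eta+o(1)$. Otherwise the sample has the same law as under $\mathbb P_0$. Thus $\kappa_2$ is an obstruction.

**Construction 3: a hidden translation of the errors.** Let $y=D^{-s}$ and $q=\|f-f(\cdot+y)\|_1/2$. Then $0<q\le Cy$ by **A4**. Put $f_\bullet=\min\{f,f(\cdot+y)\}/(1-q)$. Both $(1-q)f_\bullet$ and $(1-q)f_\bullet(\cdot-y)$ are at most $f$.

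Give the errors $(k,q)$-bursts with $k=\lfloor c_2D^{s/b}\rfloor$. Outside the bursts, their density is $f_\bullet(\cdot-y)$ under $\mathbb P_0$ and $f_\bullet$ under the alternative. Inside, it is the density which restores the marginal $f$. The $X_i$ are independent, with density $g_0$ under $\mathbb P_0$ and $g_0(\cdot-y)$ under the alternative.

These two densities have the same Sobolev norm, and their distance is of order $D^{-s}$. The two samples have the same law unless a burst meets $\{1,\dots,n\}$, which has probability at most $C\eta+o(1)$. Thus $\kappa_3$ is an obstruction.

**A convention.** In the last two constructions, the density inside a burst is one of $\Phi_D\pm\psi_D$, $\Phi_D\pm\chi$, *conditioned on $I$*. Outside the bursts, it is the function which gives exactly the prescribed marginal $g_0$, $g_1$ or $f$. This function is nonnegative, because the conditioned densities are at most $CD\,\mathbb 1_I$ and the burst probabilities will be at most $c_1/D$.

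The conditioning changes each density by $O(D^{1-Q})$ in $\mathbb L_1$. Since $nD^{1-Q}\to0$, changes of this size affect the law of the sample by $o(1)$ in total variation. We therefore compute up to $\approx$.

**Construction 4: errors which erase a frequency band.** A related idea is used by Neumann (1997) when $f$ is unknown. Under both hypotheses, the errors have $(k,\phi)$-bursts with $k=\lfloor c_2D^{\gamma/b}\rfloor$ and burst density $\Phi_D+\chi$. Note that $\phi D\to0$, since $\gamma>1$. Outside the bursts their density is
$$f_\bullet\approx(f-\phi\Phi_D-\phi\chi)/(1-\phi),$$
so that $f_\bullet*\psi_D\approx0$ by (13).

Let the $X_i$ be independent with density $g_0$ or $g_1$. Then $g_1*f_\bullet\approx g_0*f_\bullet$. A burst meets $\{1,\dots,n\}$ with probability at most $C\eta+o(1)$. Thus $\kappa_4$ is an obstruction.

**Construction 5: simultaneous bursts.** Put
$$
k=\lceil D^{1/\underline a}\rceil,\qquad p=c_1D^{-a/\underline a},\qquad q=c_1D^{-b/\underline a}.
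$$
Then $p,q\le c_1/D$. The conditions $s_1>1$, $\gamma>1$ and $1/\gamma<a/b<s_1$ imply that $\mu/p\to0$ and $\phi/q\to0$.

The signal has $(k,p)$-bursts. Each carries an independent sign $\sigma$, and the density in the burst is $\Phi_D+\sigma\psi_D$. Under $\mathbb P_0$, $\mathbb E\sigma=0$ and the marginal is $g_0$. Under the alternative, $\mathbb E\sigma=\mu/p$ and the marginal is $g_1$. In both cases the density outside the bursts is
$$g_\bullet\approx(g_0-p\Phi_D)/(1-p).$$

Independently of the signal, the errors have $(k,q)$-bursts. Each carries an independent sign $\sigma'$ with $\mathbb E\sigma'=\phi/q$, and the density in the burst is $\Phi_D+\sigma'\chi$. The marginal is $f$, so that the density outside the bursts is
$$f_\bullet\approx(f-q\Phi_D-\phi\chi)/(1-q).$$

Both laws belong to $\mathcal P_s$. Given the bursts and the signs, the $Z_i$ are independent. By (13), their densities are, up to $\approx$:

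| | $\varepsilon_i$ outside the bursts | $\varepsilon_i$ in a burst of sign $\sigma'$ |
|---|---|---|
| $X_i$ outside the bursts | $g_\bullet*f_\bullet$ | $g_\bullet*\Phi_D$ |
| $X_i$ in a burst of sign $\sigma$ | $\Phi_D*f_\bullet$ | $\Phi_D*\Phi_D+\sigma\sigma'\,\psi_D*\chi$ |

Up to $o(1)$ in total variation, the sample is therefore obtained by the same randomization under both hypotheses. The inputs of this randomization are the positions of the bursts, and the products $\sigma\sigma'$ over the pairs of bursts which overlap in $\{1,\dots,n\}$.

The positions have the same law under both hypotheses. Two bursts of one sequence start more than $2k$ apart, so each burst overlaps at most one burst of the other sequence. Given the positions, the products are thus independent signs. Their mean is 0 under $\mathbb P_0$ and $\mu\phi/(pq)$ under the alternative.

The expected number of such pairs is at most
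$$(n+k)\,\frac pk\cdot2k\,\frac qk=\frac{2(n+k)pq}k .$$
The Kullback divergence of a sign with mean $z$ from a symmetric sign is at most $z^2$. The divergence between the two laws of the inputs is consequently at most
$$
\frac{2(n+k)\mu^2\phi^2}{kpq}\le CnD^{-2s_1-2\gamma-(1-a-b)/\underline a}+o(1)=CnD^{-\kappa_5}+o(1)=C\eta+o(1).
$$
By Pinsker's inequality, $\kappa_5$ is an obstruction. ∎

### 4.4. Proof of Theorem 3.4

**Part 1).** For the upper bounds it is enough to check (6).

If $a<1$, take $W_m=0$ and $A_m=\hat g_m-g_m$, and apply Lemma 5.1 as in Step 1.

If $a>1$, take $A_m=0$ and $W_m=\hat g_m-g_m$. Lemma 5.2 gives $\mathbb E\|W_m\|^2\le CD_m/n$, and it gives (7) with $(\bar a,\underline a)$ replaced by $(0,a)$. The series in (7) is bounded if $a>2$, and is at most $CD_m^{2/a-1}$ if $1<a<2$. Thus (6) holds, and Steps 2 to 4 are unchanged.

For the lower bounds, Constructions 1 and 2 apply with $f*v=v$. It remains to show that $2s+1/a$ is an obstruction. Take $D^{2s+1/a}=n/\eta$, and use the signal of Construction 5 with $k=\lceil D^{1/a}\rceil$ and $p=c_1/D$. Up to $o(1)$, the sample is a fixed randomization of the positions and signs of the bursts which meet $\{1,\dots,n\}$. The Kullback divergence of these inputs is at most
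$$\frac{(n+k)p}k\Big(\frac\mu p\Big)^2\le CnD^{-2s-1/a}+o(1)=C\eta+o(1).$$

**Part 2).** If $\sum k\bar\beta_k<\infty$, Lemma 5.2 gives $\|\Sigma_m\|_{HS}^2\le CD_mn^{-2}\sum_l(l+1)\beta_l(X)$. Hence (6) holds with $A_m=0$, $\omega=1/2$ and $\kappa=2s+1/2$. The lower bound is given by Construction 1.

Suppose now that $\sum k\bar\beta_k=\infty$. For $r\ge0$, put $k_r=2^r$ and $p_r=c_1(\bar\beta_{5k_r}-\bar\beta_{10k_r})$, with $c_1\le1/30$. Then $\sum p_r\le c_1$. Moreover $\sum p_rk_r^2=\infty$, because
$$\infty=c_1\sum_r4^r\bar\beta_{5k_r}=\sum_r4^r\sum_{r'\ge r}p_{r'}\le\frac43\sum_rp_rk_r^2 .$$
Keep a finite set of indices $r$ with $p_r>0$, and let $S$ be the sum of $p_rk_r^2$ over this set. The number $S$ can be made arbitrarily large. The constants below do not depend on the chosen set.

Take independent families of $(k_r,p_r)$-bursts with real marks. At a time covered by some burst, let $X_i$ be the mark of the longest such burst. By Lemma 5.3,
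$$\beta_l(X)\le30\sum_{r:\,5k_r>l}p_r\le\bar\beta_l .$$
The probability $p_r'$ that $X_0$ is a mark of family $r$ lies in $[p_r/2,p_r]$.

Choose disjoint intervals $I_r\subset I$ of length $x_0p_r/c_1$. Under $\mathbb P_0$, the marks of family $r$ are uniform on $I_r$. At uncovered times, the $X_i$ are drawn independently from the density which restores the marginal $g_0$. This is possible when $c_1/x_0\le\inf_Ig_0$.

Under the alternatives only the marks are modified. Let $\psi_0$ be smooth and supported in $(0,1)$, with $\int\psi_0=0$ and $\|\psi_0\|=1$. The marks of family $r$ now have density
$$
\frac{\mathbb 1_{I_r}(x)}{|I_r|}\Big(1+\lambda_r\sum_j\theta_{rj}\psi_0(Dx-j)\Big),\qquad\lambda_r^2=\frac{\eta\,k_r^2\sqrt D}{n\sqrt S},\qquad D=\Big(\frac n{\sqrt S}\Big)^{2/(4s+1)}.
$$
Here $\theta_{rj}=\pm1$, and $j$ ranges over the cells $[j/D,(j+1)/D]$ contained in $I_r$. These are densities for large $n$, since $\lambda_r\to0$.

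For large $n$, the marginal $g_\theta$ satisfies
$$\|g_\theta-g_0\|^2\asymp\sum_rp_r\lambda_r^2=\eta D^{-2s}.$$
We also have $\|g_\theta-g_0\|_{(s)}\le CD^s\|g_\theta-g_0\|$. For integer $s$ this holds because the supports are disjoint, and the general case follows by interpolation. Hence $\|g_\theta\|_{(s)}\le L$ for small $\eta$.

By the ergodic theorem, with probability tending to 1, the number $N_r$ of bursts of family $r$ which meet $\{1,\dots,n\}$ is at most $2np_r/k_r$ for every $r$. Condition on such positions, and average over uniform signs $\theta_{rj}$. As in Construction 1, the second moment of the likelihood ratio of the marks is at most
$$
\exp\Big(\sum_r\frac{N_r^2\lambda_r^4}{2D|I_r|}\Big)\le\exp\Big(\frac{Cn^2}D\sum_r\frac{p_r\lambda_r^4}{k_r^2}\Big)=e^{C\eta^2}.
$$
For small $\eta$ we conclude that $\liminf_nn^{2s/(4s+1)}r_n(g_0)\ge cS^{s/(4s+1)}$. Since $S$ is arbitrarily large, the proof is complete. ∎

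## 5. Appendix

**Lemma 5.1.** *Let $Y_j=F(X_j)$ be centered variables in a separable Hilbert space, with $\|F\|\le B$. Let $\bar Y$ be their mean over a set of $N\ge2$ indices. Then*
$$\mathbb E\|\bar Y\|^2\le\frac{4B^2}N\sum_{l<N}\beta_l(X).$$
*If the indices are consecutive and $\beta_k(X)\le Mk^{-a}$, then $\mathbb E\|\bar Y\|\le CB\delta_N(a)$. Here $\delta_N(a)=N^{-a/(1+a)}$ if $a<1$, and $\delta_N(a)=(\ln N/N)^{1/2}$ if $a\ge1$.*

**Proof.** We have $|\mathbb E\langle Y_0,Y_l\rangle|\le2B^2\beta_l$, and $(\beta_l)$ is nonincreasing. This gives the first claim, and the second one for $a\ge1$.

If $a<1$, cut the indices into blocks of length $k=\lceil N^{1/(1+a)}\rceil$, the last block being possibly shorter. Apply Berbee's Lemma separately to the odd and to the even blocks, and the first claim to each block. This yields
$$\mathbb E\|\bar Y\|\le2B\beta_k+4B\Big(N^{-1}\sum_{l<k}\beta_l\Big)^{1/2}\le CBN^{-a/(1+a)}.\qquad∎$$

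**Lemma 5.2.** *Assume **A1** and **A3**, and let $g$ be bounded. Put $\pi_k=\beta_k(X)\beta_k(\varepsilon)$ and $\zeta_k=\beta_k(X)\wedge\beta_k(\varepsilon)$, and assume that $\sum\pi_k<\infty$. For any set of $N$ indices, the covariance operator $\Sigma_m$ of $W_m$ satisfies*
$$
\mathrm{tr}\,\Sigma_m\le C\frac{D_m^{2\gamma+1}}N\sum_{k\ge0}\pi_k,\qquad\|\Sigma_m\|_{HS}^2\le C\frac{D_m^{4\gamma+1}}{N^2}\sum_{0\le k\le l}\min\{\zeta_k,D_m\pi_k\}\,\pi_l .
$$
*Without noise, the same bounds hold for the covariance of $\hat g_m$, with $\gamma=0$, $\pi_k=\beta_k(X)$ and $\zeta_k=1$.*

**Proof.** For $v\in S_m$, put
$$(Uv)(z)=\frac1{2\pi}\int e^{i\xi z}\,\frac{\overline{v^*(\xi)}}{f^*(\xi)}\,d\xi .$$
The operator $U$ maps $S_m$ into itself, and $\|U\|\le CD_m^\gamma$. We have $\langle W_m,v\rangle=N^{-1}\sum_jw_j$, where $w_j=(2\pi)^{-1}\int x_je_j\overline{v^*}/f^*$.

Let $\mu_k$ be the law of $(X_0,X_k)$ minus the product of its marginals, and define $\nu_k$ in the same way for $\varepsilon$. Then $\mathbb E[x_0(\xi)x_k(\xi')]$ is the Fourier transform of $\mu_k$, and similarly for the errors. By the independence of the two sequences,
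$$
\mathbb E[w_0w_k]=\iint(Uv)(x+e)\,(Uv)(x'+e')\,\mu_k(dx,dx')\,\nu_k(de,de').
$$

The two marginals of $|\mu_k|$ have densities $F_k,F_k'$, which are bounded by $2g$ and have integral at most $2\beta_k(X)$. Those of $|\nu_k|$ have densities $G_k,G_k'$, which are bounded by $2f$ and have integral at most $2\beta_k(\varepsilon)$. The inequality $2|yy'|\le y^2+y'^2$ gives
$$
|\mathbb E[w_0w_k]|\le\int(Uv)^2\ell_k,\qquad\ell_k=\tfrac12(F_k*G_k+F_k'*G_k').
$$
By Young's inequality, $\|\ell_k\|_1\le4\pi_k$ and $\|\ell_k\|_\infty\le C\zeta_k$. Without noise, the same bounds hold with $U=I$ and $\ell_k=(F_k+F_k')/2$.

Let $B_k$ be the nonnegative operator on $S_m$ defined by $\langle B_kv,v\rangle=\int v^2\ell_k$. We have shown that
$$0\le\Sigma_m\le\frac2N\,U^\top\Big(\sum_{k\ge0}B_k\Big)U .$$
The squares of the functions of the sinc basis of $S_m$ sum to $D_m$ at every point. Hence $\mathrm{tr}\,B_k=D_m\|\ell_k\|_1$ and $\|B_k\|\le\min\{\|\ell_k\|_\infty,\,D_m\|\ell_k\|_1\}$.

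The trace and the Hilbert–Schmidt norm are monotone on nonnegative operators. The first bound follows at once, and the second follows from
$$\Big\|\sum_kB_k\Big\|_{HS}^2=\sum_{k,l}\mathrm{tr}(B_kB_l)\le2\sum_{k\le l}\|B_k\|\,\mathrm{tr}\,B_l .\qquad∎$$

**Lemma 5.3.** *Let $k\ge1$ and $0<p\le1/16$. There is a stationary random family of intervals of $k$ consecutive integers, called $(k,p)$-bursts, such that each integer starts a burst with probability $p/k$ and any two starting points are more than $2k$ apart. Give the bursts i.i.d. marks. The sequence which records at each time either the mark of the current burst, or the absence of a burst, satisfies $\beta_l\le30p\,\mathbb 1_{l<5k}$ for $l\ge1$.*

**Proof.** By continuity, there is $p_0\in[p/k,2p/k]$ such that $p_0(1-p_0)^{4k}=p/k$. Attach to each integer $j$, independently, a mark and a Bernoulli variable $\iota_j$ with parameter $p_0$. A burst starts at $j$, with the mark of $j$, if $\iota_j=1$ and $\iota_i=0$ for $0<|i-j|\le2k$. The state at time $i$ depends only on the variables attached to $(i-3k,i+2k]$. Hence $\beta_l=0$ for $l\ge5k$.

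Now compute the states at times $i\le0$ after setting $\iota_j=0$ for all $j>0$. Compute the states at times $i\ge1$ after setting $\iota_j=0$ for all $j\le0$. The two resulting sequences are independent. They agree with the true ones unless $\iota_j=1$ for some $j\in(-3k,2k]$, which has probability at most $10p$. Using this bound for the joint law and for each of the two marginals gives $\beta_l\le30p$. ∎

## References

[1] Berbee, H.C.P. (1979) *Random walks with stationary increments and renewal theory.* Mathematical Centre Tracts 112, Amsterdam.

[2] Bull, A.D. and Nickl, R. (2013) Adaptive confidence sets in $L^2$. *Probab. Theory Relat. Fields* **156**, 889-919.

[3] Butucea, C. (2007) Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.* **35**, 1907-1930.

[4] Comte, F., Dedecker, J. and Taupin, M.-L. (2008) Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87-112.

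[5] Comte, F. and Taupin, M.-L. (2003) Penalized contrast estimator for density deconvolution with mixing variables. Preprint.

[6] Deb, N. and Mukherjee, D. (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[7] Doukhan, P., Massart, P. and Rio, E. (1994) The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30**, 63-82.

[8] Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257-1272.

[9] Fan, Y. and Ullah, A. (1999) On goodness-of-fit tests for weakly dependent processes using kernel method. *J. Nonparametr. Statist.* **11**, 337-360.

[10] Ingster, Yu.I. (1987) Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31**, 333-337.

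[11] Kuchibhotla, A.K., Balakrishnan, S. and Wasserman, L. (2024) The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* **86**, 586-622.

[12] Lerasle, M. (2011) Optimal model selection for density estimation of stationary data under various mixing conditions. *Ann. Statist.* **39**, 1852-1877.

[13] Masry, E. (1991) Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37**, 1105-1115.

[14] Meyer, Y. (1990) *Ondelettes et opérateurs I.* Hermann, Paris.

[15] Neumann, M.H. (1997) On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Statist.* **7**, 307-330.

[16] Neumann, M.H. and Paparoditis, E. (2000) On bootstrapping $L_2$-type statistics in density testing. *Statist. Probab. Lett.* **50**, 137-147.

[17] Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229-253.

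[18] Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation.* Springer, New York.

[19] Viennet, G. (1997) Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Relat. Fields* **107**, 467-492.
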